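# The Exact Complexity of Agnostic Tracking for Finite Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how well the best of $K$ concepts can be tracked when the distribution of the examples drifts at rate $\Delta$. As $K\to\infty$ and $\Delta\ln K\to0$, the optimal worst-case excess error is $(1+o(1))(C\Delta\ln K)^{1/3}$, where
$$C=\frac{9573-363\sqrt{33}}{8192}=0.9140\ldots$$
If some concept always has error at most $\nu$, where $\sqrt{\Delta\ln K}\ll\nu\le1/2$, then $C$ is replaced by $2\nu C$.

Minimizing disagreements is not optimal. However the examples are weighted by age, its constant is at least $3/2$. Our optimal algorithm forgets an example sooner when its current hypotheses agree about it.

**Keywords:** Computational learning theory, concept drift, agnostic learning, exponential weights, minimax constants.

## 1. Introduction

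A learner in a changing environment has to forget. The usual way is to let the age of an example determine how much it counts, for instance by keeping a window of recent examples [8, 1, 2, 12]. We ask whether this is the best way to forget, and how much drift the best way can tolerate.

We use the agnostic model of [1, 2, 12]. Examples are drawn independently from distributions $P_1,P_2,\ldots$, and consecutive distributions are within total variation distance $\Delta$. At every sufficiently late time, the learner's error must be within $\epsilon$ of that of the currently best concept in a class $\mathcal F$.

Long [12] proved that minimizing disagreements over a window achieves this if $\Delta\le\epsilon^3/(5\cdot10^6\,\mathrm{VCdim}(\mathcal F))$. By a result of Barve and Long [2], the order of this bound is optimal. Later work has treated weaker measures of drift [16], unknown rates [7, 15], and efficient algorithms for halfspaces [7, 13]. Bounds that are tight only up to a constant cannot answer our question, and we know of no earlier determination of a minimax constant in this model.

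In this paper we find the constant for large finite classes. The largest drift rate tolerable for all classes of $K$ concepts is
$$\Delta=(1+o(1))\,\frac{\epsilon^3}{C\ln K}\approx\frac{1.094\,\epsilon^3}{\ln K}.$$
The same formula holds for some infinite classes, such as decision stumps in $K$ dimensions. We also find the exact dependence on the error $\nu$ of the best concept, for all $\nu$ of larger order than the realizable rate $\sqrt{\Delta\ln K}$. (In a fixed environment, the order of the dependence on $\nu$ for VC classes was recently settled in [14].) We do not determine the constant in the realizable case, or the worst constant for a given VC-dimension.

The algorithm runs exponential weights [11, 18] over the recent examples in random order and stops at a random time, as in [9]. Its analysis starts from a variance bound of the kind studied in [6]. The new idea is to let the weight of an example depend both on its age and on how evenly the current mixture of concepts is split about it. An example on which the mixture is nearly unanimous adds little variance but is the most sensitive to drift, so it should be forgotten soonest. The lower bound uses a continuum of such splits, which begin to carry less information at different ages.

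### 1.1. Weighting by age

In a fixed environment, minimizing disagreements has excess error at most $\sqrt{\ln K/(2m)}$ from $m$ examples. This is also the optimal average regret for prediction with expert advice [4]. For estimating a Lipschitz function in the uniform norm, Korostelev [10] showed that a triangular kernel gives the exact minimax constant. These results suggest that minimizing disagreements with triangular weights should be optimal under drift.

We show that triangular weights are the best weights that depend on age alone, but that they tolerate only $\Delta=(2/3+o(1))\epsilon^3/\ln K$. The optimal algorithm tolerates about 64% more drift.

## 2. Preliminaries

Let $X$ be a countable set. An *example* is a pair $z=(x,y)\in X\times\{0,1\}$, and the loss of $f:X\to\{0,1\}$ on it is $\ell_f(z)=|f(x)-y|$. Write $P\phi$ for the expectation of $\phi$ under $P$, and $u_+$ for $\max\{u,0\}$.

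As in [12], let $d_{TV}(P,P')=2\sup_E|P(E)-P'(E)|$, so that
$$|P\phi-P'\phi|\le d_{TV}(P,P')\sup|\phi|.\tag{1}$$
A sequence $P_1,P_2,\ldots$ is *$\Delta$-gradual* if $d_{TV}(P_t,P_{t+1})\le\Delta$ for all $t$. The examples $z_t\sim P_t$ are independent. At time $t$, the example $z_{t-s}$ has *age* $s$. Put $\mathrm{er}_t(f)=P_t\ell_f$.

A learning algorithm, which may be randomized, produces a hypothesis from $z_1,\ldots,z_{t-1}$. Its *tracking error* for $\mathcal F$ is the supremum, over $\Delta$-gradual sequences, of
$$\limsup_{t\to\infty}\Big(\Pr(\text{the hypothesis errs on }z_t)-\inf_{f\in\mathcal F}\mathrm{er}_t(f)\Big).$$
Let $\mathcal E(\mathcal F,\Delta)$ be the infimum of the tracking error over all algorithms. Define $\mathcal E_\nu(\mathcal F,\Delta)$ in the same way, allowing only sequences with $\inf_f\mathrm{er}_t(f)\le\nu$ for all $t$. The algorithm may depend on $\Delta$ and $\nu$.

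Throughout, $K\ge2$, $L=\ln K$ and $0<\nu\le1/2$. Asymptotic statements refer to an arbitrary sequence of parameter values with
$$\Delta L/\nu^2\to0,\tag{2}$$
where we take $\nu=1/2$ in statements about $\mathcal E$. The proofs use a small constant $\theta\in(0,1/3)$, which is fixed in this limit and sent to $0$ afterwards. The constants in $O(\theta)$ are absolute.

We will use three standard facts.

**Lemma 1.** *If $\xi\in[0,1]$ has mean $q$, and $x\ge0$, then $\ln\mathbf Ee^{-x\xi}\le-xq+\frac12x^2e^xq(1-q)$.*

**Proof:** Apply $e^u\le1+u+u^2e^x/2$, valid for $u\le x$, to $u=x(q-\xi)$, and use $\mathrm{Var}(\xi)\le q(1-q)$. □

**Lemma 2 (see [17]).** *Let $J$ be uniform on $\{1,\ldots,K\}$. Suppose that, given $J=j$, the data have density $\Lambda_j$ with respect to a fixed probability distribution. Then for any guess $\hat J$ based on the data and any $c>0$,*
$$\Pr(\hat J=J)\le\Pr(\Lambda_J>c)+c/K.$$

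The third follows from Taylor's theorem.

**Lemma 3.** *As $u,u'\to1/2$, the log-likelihood ratio of Bernoulli$(u)$ to Bernoulli$(u')$ has, under the former, mean $(2+o(1))(u-u')^2$ and second moment $O((u-u')^2)$.*

## 3. Memory profiles

Suppose that a mixture of concepts splits $p:(1-p)$ on an example, with $p\le1/2$. The variance of the loss under the mixture is then $p(1-p)$, and the mixture's loss differs from that of any one concept by at most $1-p$.

We will give such an example weight $k_p(s)$, where $s$ is its rescaled age. Its cost in variance is $p(1-p)\int k_p^2$. Its exposure to the drift that occurred at age $s$ is $(1-p)\int_s^\infty k_p$. At each age, the environment can spend its drift on whichever $p$ is most exposed. We therefore want all the exposures to lie below one function $w$ of small area.

Let $a=(15-\sqrt{33})/24=0.38564\ldots$, so that
$$12a^2-15a+4=0.\tag{3}$$
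Put $S=4a^2-5a^3=0.3081\ldots$ and $M=8a^4-12a^5=0.07458\ldots$, and define
$$\sigma(s)=\begin{cases}\frac12s^{-2/3}&0<s\le a^3,\\ (S-s)_+/M&s\ge a^3,\end{cases}\qquad w(s)=\int_s^\infty\sigma .$$
The function $\sigma$ is continuous and nonincreasing, and $w(s)=1-\frac32s^{1/3}$ for $s\le a^3$. Integrating, and then using (3), we get
$$W:=\int_0^\infty w=\tfrac43a^2-3a^3+\tfrac{15}8a^4=\frac{1089a+516}{13824},\qquad\frac{27W}2=C.$$

Let $\pi(s)=1-w(s)-s\sigma(s)$. Since $\pi'(s)=-s\sigma'(s)$, this function increases from $0$ to $1$ on $(0,S]$. Explicitly,
$$\pi(s)=s^{1/3}\ \text{ on }(0,a^3],\qquad\pi(s)=a+\frac{s^2-a^6}{2M}\ \text{ on }[a^3,S].$$
For $0<p\le1/2$, let $s_p=\pi^{-1}(p)$ and
$$k_p(s)=\frac{\sigma(\max\{s,s_p\})}{1-p}.$$
Each $k_p$ is nonincreasing and vanishes from $S$ on. If $p\ge\theta$, then $k_p\le2\sigma(\theta^3)=\theta^{-2}$.

**Lemma 4.** *For $0<p\le1/2$:*

*(a) $\int_0^\infty k_p=1$;*

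*(b) $(1-p)\int_s^\infty k_p\le w(s)$ for all $s\ge0$;*

*(c) $p(1-p)\int_0^\infty k_p^2\le1$.*

**Proof:** Part (a) says that $s_p\sigma(s_p)+w(s_p)=1-p$, which is the definition of $s_p$. Part (b) holds because $\sigma$ is nonincreasing.

For (c), let $G(p)=s_p\sigma(s_p)^2+\int_{s_p}^\infty\sigma^2$. We must show that $G(p)\le(1-p)/p$. By (3),
$$G(a)=\frac{4-3a}{12a^2}=\frac{1-a}a.$$
Differentiation gives $G'(p)=-2\sigma(s_p)$, while the derivative of $(1-p)/p$ is $-1/p^2$. For $p\le a$ we have $s_p=p^3$, so the two derivatives agree and (c) holds with equality.

For $a\le p\le1/2$, it suffices to show that $\sigma(s_p)\ge1/(2p^2)$. The function $\pi(s)-s^{1/3}$ is convex on $[a^3,1/8]$. It is zero at $a^3$, and it is negative at $1/8$ because $\pi(1/8)<0.47$. Hence $s_p\ge p^3$, and
$$\frac d{dp}\sigma(s_p)=-\frac1{s_p}\ge-\frac1{p^3}=\frac d{dp}\frac1{2p^2}.$$
Since $\sigma(s_a)=1/(2a^2)$, this completes the proof. □

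The same profiles will describe the hardest environment. The next lemma says how to mix them.

**Lemma 5.** *There is a probability distribution $\mu$ on $(0,a]$ such that*
$$\int p\,k_p(s)\,d\mu(p)=\frac{(S-s)_+}{2W}\ \text{ for all }s\ge0,\qquad\int p(1-p)k_p(0)\,d\mu(p)=\frac32.$$

**Proof:** Let $\Gamma$ be the measure with density $15p^4$ on $(0,a)$ and an atom of mass $8a^4-15a^5>0$ at $a$. Its total mass is $M$. Define $d\mu=\frac{1-p}{2Wp}\,d\Gamma$. This is a probability distribution, since
$$\int\frac{1-p}p\,d\Gamma=8a^3-\tfrac{77}4a^4+12a^5=2W+a^2\big(a-\tfrac23\big)(12a^2-15a+4)=2W.$$

For $u\in(0,S)$ other than $a^3$, we have $\Gamma\{p:p^3\le u\}=1/|\sigma'(u)|$. So for $s\le S$, Fubini's theorem gives
$$2W\int p\,k_p(s)\,d\mu=\int\sigma(\max\{s,p^3\})\,d\Gamma=\int_s^S|\sigma'(u)|\,\Gamma\{p:p^3\le u\}\,du=S-s.$$
Finally,
$$4W\int p(1-p)k_p(0)\,d\mu=\int\frac{1-p}{p^2}\,d\Gamma=8a^2-18a^3+\tfrac{45}4a^4=6W.\qquad\square$$

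Sections 4 and 5 use the error scale and time scale
$$h=(\nu\Delta WL)^{1/3},\qquad T=\nu L/h^2.$$
They satisfy
$$3h=(2C\nu\Delta L)^{1/3},\qquad\Delta WT=h.\tag{4}$$
By (2), $h/\nu\to0$, and hence $hT\to\infty$.

## 4. The upper bound

### 4.1. Finite classes

Fix a class $\mathcal F$ of $K$ concepts. Let
$$B=\lceil1/\theta\rceil,\quad n=\lceil ST/B\rceil,\quad m=Bn,\quad R=\lfloor(1-\theta)m\rfloor,\quad\eta=\frac h{S\nu}.$$
Then $m=(1+o(1))ST$ and $\eta=o(1)$. For $b=1,\ldots,B$, let *block* $b$ consist of the examples with ages in $((b-1)n,bn]$. For $q\in[0,1]$, put
$$c_b(q)=B\int_{(b-1)S/B}^{bS/B}k_p(s)\,ds,\qquad\text{where }p=\max\{\theta,\min\{q,1-q\}\}.$$
We have $0\le c_b(q)\le\theta^{-2}$, and $\frac1B\sum_bc_b(q)=1$ by Lemma 4(a).

At each time $t>m$, the algorithm starts from the uniform distribution $Q_1$ on $\mathcal F$. Write $q_r(z)=\sum_fQ_r(f)\ell_f(z)$. For $r=1,\ldots,R$, it does the following.

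1. Choose a block $b$ uniformly at random, and take its youngest unused example $z$.
2. Set $Q_{r+1}(f)\propto Q_r(f)\exp\big(-\eta\,c_b(q_r(z))\,\ell_f(z)\big)$.

It then chooses $r$ uniformly from $\{1,\ldots,R\}$ and predicts using $Q_r$, as specified in the proof of Theorem 1. If a chosen block has no unused example, it outputs an arbitrary member of $\mathcal F$.

By Hoeffding's inequality, some block runs out with probability at most $Be^{-2\theta^2n/B}$. This is $o(h)$, because $hT\to\infty$. We may therefore analyze an *idealized* algorithm, which draws fresh examples from $P_{t-bn}$ whenever block $b$ has run out.

Define
$$\lambda=\frac{\eta S}2e^{\eta/\theta^2}=(1+o(1))\frac h{2\nu},\qquad v(q)=\frac{q(1-q)}{BS}\sum_bc_b(q)^2.$$
Note that $v(q)=v(1-q)$. By the Cauchy–Schwarz inequality and Lemma 4(c),
$$v(q)\le q(1-q)\int k_p^2\le\frac{q(1-q)}{p(1-p)}\le\min\Big\{1,\frac{\min\{q,1-q\}}{\theta(1-\theta)}\Big\}.\tag{5}$$

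**Lemma 6.** *For every $\Delta$-gradual sequence, every $t>m$ and every $f\in\mathcal F$, the idealized algorithm satisfies*
$$\frac1R\sum_{r=1}^R\mathbf E\,P_t\big[q_r-\lambda v(q_r)\big]\le\mathrm{er}_t(f)+(2+O(\theta)+o(1))\,h.$$
*The error terms do not depend on the sequence, on $t$, or on $f$.*

**Proof:** Let $Z_r$ be the example used in round $r$, and let $\gamma_r$ be its weight $c_b(q_r(Z_r))$. Expanding $\ln Q_{R+1}(f)\le0$ and applying Lemma 1 gives
$$\sum_r\gamma_r\big(q_r(Z_r)-\ell_f(Z_r)\big)\le\frac L\eta+\frac\lambda S\sum_r\gamma_r^2\,q_r(Z_r)\big(1-q_r(Z_r)\big).\tag{6}$$

Condition on the blocks and examples used before round $r$. This fixes the function $q=q_r$. The next example of block $b$ is independent of those already used, and has distribution $P_{t-i_b}$ for some $i_b\in((b-1)n,bn]$.

First consider the $r$th term on the right of (6), including the factor $\lambda/S$. Replacing each $P_{t-i_b}$ by $P_t$ and using (1), we see that its conditional expectation is at most
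$$\lambda P_tv(q)+\frac{\lambda\Delta m}{S\theta^4}=\lambda P_tv(q)+o(h).\tag{7}$$

For the left side, put $\phi_b(z)=\frac1Bc_b(q(z))\,(q(z)-\ell_f(z))$. Then $\sum_b\phi_b=q-\ell_f$. The conditional expectation of the $r$th term is
$$\sum_bP_{t-i_b}\phi_b=P_t(q-\ell_f)-\sum_{i=1}^m(P_{t-i+1}-P_{t-i})\Big[\sum_{b:\,i_b\ge i}\phi_b\Big].\tag{8}$$
If age $i$ lies in block $j$, only blocks $b\ge j$ occur in the bracket. Also, with $p$ as in the definition of $c_b(q(z))$,
$$|q(z)-\ell_f(z)|\le\max\{q(z),1-q(z)\}\le\frac{1-p}{1-\theta}.$$
By Lemma 4(b), the bracket therefore has absolute value at most $w((j-1)S/B)/(1-\theta)$ at every $z$. By (1), (4) and the monotonicity of $w$, the sum over $i$ in (8) is at most
$$\frac{\Delta n}{1-\theta}\sum_{j=1}^Bw\Big(\frac{(j-1)S}B\Big)\le\frac{\Delta m}{1-\theta}\Big(\frac WS+\frac1B\Big)=(1+O(\theta)+o(1))\,h.\tag{9}$$

Finally, $L/(\eta R)=(1+o(1))h/(1-\theta)$. Taking expectations in (6), dividing by $R$, and substituting (7)–(9) completes the proof. □

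**Theorem 1.** *Under (2), every class $\mathcal F$ of $K$ concepts satisfies*
$$\mathcal E(\mathcal F,\Delta)\le(1+o(1))(C\Delta L)^{1/3},\qquad\mathcal E_\nu(\mathcal F,\Delta)\le(1+o(1))(2C\nu\Delta L)^{1/3}.$$
*The first bound is attained by an algorithm that outputs members of $\mathcal F$.*¹

**Proof:** For the first bound, take $\nu=1/2$ and output a concept drawn from $Q_r$. Its expected error is $\frac1R\sum_r\mathbf EP_tq_r$. Since $v\le1$ and $\lambda=(1+o(1))h$, Lemma 6 bounds the excess error by $(3+O(\theta)+o(1))h$.

For the second bound, we move the prediction slightly toward the majority, in the spirit of [18]. Let
$$\psi(u)=\frac{u-\lambda v(u)}{1-2\lambda v(u)}.$$
Then $\psi(1-u)=1-\psi(u)$. By (5), $\psi$ takes values in $[0,1]$ once $\lambda\le\theta(1-\theta)$.

On input $x$, predict $1$ with probability $\psi(Q_r\{f:f(x)=1\})$. The probability of a mistake on $z$ is then $\psi(q_r(z))$, and $(1-2\lambda)\psi(q)\le q-\lambda v(q)$. If $f$ is a best concept at time $t$, then $\mathrm{er}_t(f)\le\nu$, so Lemma 6 bounds the excess error by
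$$\frac{2\lambda\,\mathrm{er}_t(f)+(2+O(\theta)+o(1))h}{1-2\lambda}\le(3+O(\theta)+o(1))h.$$
In both cases, let $\theta\to0$ and use (4). □

### 4.2. Unions of small classes

To treat infinite classes, we combine Theorem 1 with the following known bound.

**Lemma 7 ([12], proof of Theorem 2; see also [16]).** *Suppose that $\mathrm{VCdim}(\mathcal G)\le d$, where $d\ge1$, and that $g\in\mathcal G$ minimizes disagreements on $z_{t-m'},\ldots,z_{t-1}$. Then for every $\Delta$-gradual sequence,*
$$\mathbf E\,\mathrm{er}_t(g)\le\inf_{f\in\mathcal G}\mathrm{er}_t(f)+O\big(\Delta m'+\sqrt{d/m'}\big).$$

**Theorem 2.** *Suppose that $\Delta L\to0$ and that $\mathcal F$ is a union of $K$ classes of VC-dimension at most $d$, where $1\le d=o(L)$. Then $\mathcal E(\mathcal F,\Delta)\le(1+o(1))(C\Delta L)^{1/3}$.*

**Proof:** Use the latest $m'=\lceil\theta T\rceil$ examples to choose one concept from each class, as in Lemma 7. We have $\Delta m'=O(\theta)h$ and $\sqrt{d/m'}=o(h)$. So the expected error of the best chosen concept is within $(O(\theta)+o(1))h$ of $\inf_{f\in\mathcal F}\mathrm{er}_t(f)$.

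Now run the first algorithm of Theorem 1 on these $K$ concepts as if the time were $t-m'$. It uses only older examples, which are independent of the chosen concepts. By (1), passing from $P_{t-m'}$ to $P_t$ adds at most $\Delta m'$ to its excess error. Let $\theta\to0$. □

## 5. The lower bound

Let $\mathcal F_K$ consist of the projections $f_j(x)=x_j$ on $X=\{0,1\}^K$. In this section we assume, in addition to (2), that $K\to\infty$.

We will make one hidden coordinate gradually more predictive. To save drift, we change the label distribution only where that coordinate takes its less likely value.

Let $h'=(1-\theta)h$ and $T'=(1-\theta)T$. Define
$$D_p(s)=\frac{h'}{2\nu}\,k_p(s/T')\ \text{ if }p\ge\theta,\qquad D_p(s)=0\ \text{ if }p<\theta.$$
All these numbers are at most $h/(2\nu\theta^2)=o(1)$.

For $j\in\{1,\ldots,K\}$ and an integer $s\ge0$, the distribution $P^{j,s}$ generates an example as follows. With probability $1-2\nu$, it outputs $x=(0,\ldots,0)$ and $y=0$. Otherwise the example is *noisy*. In that case we draw $p\sim\mu$, draw $x_1,\ldots,x_K$ independently from Bernoulli$(p)$, and set $y=1$ with probability
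$$\tfrac12-pD_p(0)+x_jD_p(s).$$
For $s\ge N:=\lceil ST'\rceil$, this distribution does not depend on $j$.

**Lemma 8.** *For all $j$ and $s$, we have $d_{TV}(P^{j,s},P^{j,s+1})\le\Delta$ and $P^{j,s}\ell_{f_j}\le\nu$. Moreover,*
$$P^{j,0}\ell_{f_j}=\nu-2h'\int_{p\ge\theta}p(1-p)k_p(0)\,d\mu(p).$$

**Proof:** The two distributions differ only in the label probability of noisy examples with $x_j=1$. Since each $k_p$ is nonincreasing, Lemma 5 and (4) show that their distance is at most
$$4\nu\int p\,\big(D_p(s)-D_p(s+1)\big)\,d\mu\le\frac{2h'}{2WT'}=\Delta.$$
On a noisy example with parameter $p$, the concept $f_j$ errs with probability $\frac12-p(1-2p)D_p(0)-pD_p(s)$. This is at most $1/2$, and at $s=0$ it equals $\frac12-2p(1-p)D_p(0)$. □

**Lemma 9.** *Let $J$ be uniform on $\{1,\ldots,K\}$. Given independent examples from $P^{J,N},\ldots,P^{J,1}$, every algorithm errs on an example from $P^{J,0}$ with probability at least $\nu-o(h)$.*

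**Proof:** We may tell the algorithm which examples are noisy and what their parameters $p$ are, including for the test example.

We first show that $J$ cannot be identified. Define a reference distribution on the training data by replacing $x_j$ with $p$ in the label probabilities. It does not depend on $j$. Let $\Lambda_j$ be the density, with respect to it, of the training data given $J=j$.

At age $s$, the two label probabilities differ by $(x_j-p)D_p(s)$. By Lemma 3, the monotonicity of $k_p$, and Lemma 4(c), the mean of $\ln\Lambda_j$ given $J=j$ is
$$(2+o(1))\,2\nu\int p(1-p)\sum_{s\ge1}D_p(s)^2\,d\mu\le(1+o(1))\frac{h'^2T'}\nu=(1+o(1))(1-\theta)^3L.$$
In the same way, its variance is $O(L)$. Chebyshev's inequality gives $\Pr(\Lambda_J>K^{1-\theta})=o(1)$. So by Lemma 2, every guess of $J$ is correct with probability $o(1)$.

Let $(u_1,\ldots,u_K)$ be the posterior distribution of $J$. Taking the guess to be a draw from the posterior shows that $\mathbf E\sum_ju_j^2=o(1)$.

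For a noisy test example, the pair $(p,x)$ is independent of $J$ and of the training data. Given everything the algorithm sees, the label is $1$ with probability
$$\tfrac12+D_p(0)\sum_ju_j(x_j-p).$$
Given $p$ and the training data, the sum has mean zero and variance at most $\sum_ju_j^2$. The probability of error is therefore at least
$$2\nu\left(\frac12-\frac h{2\nu\theta^2}\Big(\mathbf E\sum_ju_j^2\Big)^{1/2}\right)=\nu-o(h).\qquad\square$$

**Theorem 3.** *If (2) holds and $K\to\infty$, then*²
$$\mathcal E(\mathcal F_K,\Delta)=(1+o(1))(C\Delta L)^{1/3},\qquad\mathcal E_\nu(\mathcal F_K,\Delta)=(1+o(1))(2C\nu\Delta L)^{1/3}.$$

**Proof:** The upper bounds are Theorem 1. Since $\mathcal E\ge\mathcal E_{1/2}$, it remains to bound $\mathcal E_\nu$ from below.

Fix an algorithm. Choose independent uniform indices $J_1,J_2,\ldots$, and concatenate the cycles
$$P^{J_i,N},\ldots,P^{J_i,1},\ P^{J_i,0},\ P^{J_i,1},\ldots,P^{J_i,N},\qquad i=1,2,\ldots$$
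By Lemma 8, and because $P^{j,N}$ does not depend on $j$, this sequence is $\Delta$-gradual. At all times, some concept has error at most $\nu$.

The examples before cycle $i$ are independent of $J_i$. So by Lemmas 8 and 9, the excess error at the middle of each cycle, averaged over the indices, is at least
$$2(1-\theta)h\int_{p\ge\theta}p(1-p)k_p(0)\,d\mu-o(h).$$
Excess errors are bounded. By the reverse Fatou lemma, their limit superior is at least this large for some fixed sequence of indices. As $\theta\to0$, the integral tends to $3/2$ by Lemma 5. Applying (4) completes the proof. □

Decision stumps on $\mathbf Q^K$, which compare one coordinate with a threshold, form a union of $K$ classes of VC-dimension at most $2$. Their restrictions to $\{0,1\}^K$ include $\mathcal F_K$. By Theorems 2 and 3, their tracking error is also $(1+o(1))(C\Delta\ln K)^{1/3}$.

## 6. Weighting by age

Let $\alpha_1,\alpha_2,\ldots$ be nonnegative weights that sum to $1$, finitely many of them nonzero. Let $A_\alpha$ be the algorithm that outputs a concept minimizing the *score* $\sum_s\alpha_s\ell_f(z_{t-s})$, breaking ties uniformly at random. The agnostic algorithm of [12] corresponds to equal weights on a window.

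**Theorem 4.** *Suppose that $K\to\infty$ and $\Delta L\to0$. For any weights, which may depend on $K$ and $\Delta$, the tracking error of $A_\alpha$ for $\mathcal F_K$ is at least $(1-o(1))(\frac32\Delta L)^{1/3}$. With suitable triangular weights, it is at most $(1+o(1))(\frac32\Delta L)^{1/3}$ for every class of $K$ concepts.*

**Proof:** Let $n_*=(3L/(2\Delta^2))^{1/3}$, so that $\Delta n_*=(\frac32\Delta L)^{1/3}$.

*Upper bound.* By (1) and the maximal inequality for sub-Gaussian variables, the expected excess error of $A_\alpha$ is at most
$$\Big(\frac L2\sum_s\alpha_s^2\Big)^{1/2}+\Delta\sum_ss\,\alpha_s.$$
For $\alpha_s\propto(n_*-s)_+$, the two sums are asymptotic to $4/(3n_*)$ and $n_*/3$. The total is $(1+o(1))\Delta n_*$.

*Lower bound.* Let $n=\lfloor(1-\theta)n_*\rfloor$, $g=\Delta n=o(1)$ and $b_s=\Delta(n-s)_+$. Note that
$$2\sum_{s\ge1}b_s^2\le\tfrac23\Delta^2n^3\le(1-\theta)^3L.$$
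All labels will be $0$, so that $x_j$ is the loss of $f_j$. At age $s$, the point $x$ is of one of three kinds:

- $(0,1,\ldots,1)$, with probability $(g+b_s)/2$;
- $(1,0,\ldots,0)$, with probability $(g-b_s)/2$;
- uniformly random, with probability $1-g$. We call this kind *ordinary*.

Consecutive ages give distributions within distance $\Delta$. By running $s$ down to $0$ and back up, with long enough rests, we reproduce this history at infinitely many times. At $s=0$, each of the *competitors* $f_2,\ldots,f_K$ has excess error $g$. It therefore suffices to show that $A_\alpha$ chooses $f_1$ with probability $o(1)$.

Choose an integer $H\to\infty$ with $H^3=o(L)$ and $gH^3=o(1)$. Let $I$ be a set of $H^3$ ages with the largest weights, and let $\tau^2=\sum_{s\notin I}\alpha_s^2$. Call the weights *spread* if $\tau>0$ and $\alpha_s\le\tau/H^2$ for all $s\notin I$. For $s\notin I$, put $e_s=H\alpha_s/\tau$ if the weights are spread, and $e_s=0$ otherwise. Then $e_s\le1/H$ and $\sum_se_s^2\le H^2$.

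Outside $I$, the score of $f_1$ has mean $V=\sum_{s\notin I}\alpha_s(1-b_s)/2$ and variance at most $\tau^2$. So with probability $1-o(1)$, this part of its score is at least $V-H\tau/10$.

Now fix a competitor and tilt the distribution of its bits on ordinary examples. Make them $0$ at ages in $I$. At other ages, make them independent with mean $\frac12-\frac{b_s}{1-g}-e_s$. Its score outside $I$ then has mean $V-(1-g)\sum_{s\notin I}\alpha_se_s$ and variance at most $\tau^2$. With probability $1-o(1)$, all examples with ages in $I$ are ordinary. So with tilted probability $1-o(1)$, its total score is at most
$$V-(1-g)\sum_{s\notin I}\alpha_se_s+H\tau/10.\tag{10}$$

By Lemma 3, the log-likelihood ratio of the tilted distribution to the true one has tilted variance $O(L)$ and tilted mean at most
$$H^3\ln2+(2+o(1))\sum_{s\notin I}\Big(\frac{b_s}{1-g}+e_s\Big)^2\le(1+o(1))(1-\theta)^3L.$$
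So with tilted probability $1-o(1)$, the likelihood ratio is at most $K^{1-\theta}$.

Tilting does not change the distribution of the kinds of the examples. Hence, except on a set of sequences of kinds of probability $o(1)$, the true conditional probability of a score at most (10) is at least $K^{\theta-1}/2$. Given the kinds, the competitors are independent. The number of competitors with score at most (10) therefore tends to infinity in probability.

There are three cases.

- If the weights are spread, then $\sum_{s\notin I}\alpha_se_s=H\tau$. These competitors beat $f_1$ with probability $1-o(1)$.
- If $\tau>0$ and the weights are not spread, every weight in $I$ exceeds $\tau/H^2$. With probability $1-o(1)$, $f_1$ errs at a third or more of the ages in $I$. This adds at least $H\tau/3$ to its score, and again it is beaten.
- If $\tau=0$, these competitors have score $0$, so $f_1$ is chosen with probability $o(1)$.

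Letting $\theta\to0$ completes the proof. □

## Notes

1. The proof of the first bound uses only that losses lie in $[0,1]$. Together with Theorem 3, this shows that $C$ is also the exact constant for tracking the best of $K$ actions under arbitrary $[0,1]$-valued losses.

2. It matters that the model requires small excess error at every late time. For the average over time, one can restart exponential weights every $m$ steps, as in [3]. Its regret in each epoch is at most $\sqrt{mL/2}$ [5, Theorem 2.2]. Comparing with the best concept at the middle of the epoch gives average excess error at most $\sqrt{L/(2m)}+\Delta m/4$. The minimum over $m$ is asymptotically $(\frac{27}{32}\Delta L)^{1/3}$. Since $27/32<C$, Theorem 3 separates the two criteria.
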